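# Estimation of quantiles from data with measurement errors and a few exact re-measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ i.i.d. observations are recorded with arbitrary errors of average absolute size at most $\eta$, and that $k$ of them, chosen by the statistician, can be measured again without error. For densities on $[0,1]$ with values between constants $0<c<1<C$, for known $\eta\to0$ and for $k\to\infty$, we show that the minimax mean squared error for the $\alpha$-quantile is asymptotically
$$\frac1{c^2}\left(\frac{\alpha(1-\alpha)}n+C\,\frac{\eta\,\log\min\{k,1/\eta\}}{k}\right).$$
The lower bound holds for all sequential and randomized designs. It is attained by a one-stage design that uses only the ranks of the recorded data. If $n\eta\to\infty$, it follows that the number of re-measurements that is necessary and sufficient for the rate $1/\sqrt n$ is of order $n\eta\log\min\{n\eta,1/\eta\}$. If no bound on the errors is known and $k/\log n\to\infty$, the corresponding rate in probability holds with $\log n$ as the logarithmic factor. For $k\le n^{1/3}$ this factor cannot be improved.

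*Key words and phrases:* Measurement errors, minimax risk, quantile estimation, rate of convergence, two-phase sampling.

## 1. Introduction

Fix $\alpha\in(0,1)$. Consider independent real random variables $X_1,\dots,X_n$ with common cumulative distribution function (cdf.) $F$, and write $q=\min\{z:F(z)\ge\alpha\}$. Hansmann and Kohler (2017) studied the estimation of $q$ from recorded values $\bar X_1,\dots,\bar X_n$, which may change with $n$ and about which one knows only that
$$\frac1n\sum_{i=1}^n|X_i-\bar X_i|\le\eta_n\quad a.s. \tag{1.1}$$
The errors may be biased, and they may depend on the whole sample. If $F$ is continuous at $q$ and grows at least linearly there, the empirical quantile of the recorded data has the rate
$$\frac1{\sqrt n}+\sqrt{\eta_n}, \tag{1.2}$$
and no estimate has a better one (their Theorems 4 and 5).

Such data typically stand in for experiments that are expensive but possible. This suggests a question: *how many of the observations have to be measured again, exactly, to remove the second term in (1.2), and which ones?*

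We answer it for bounded densities. With $k$ re-measurements, $\sqrt{\eta_n}$ can be replaced by $\sqrt{\eta_n\log\min\{k,1/\eta_n\}/k}$ (Theorem 1). For densities on $[0,1]$ that are also bounded away from zero, no sequential design improves on this, even in the constant (Theorem 2). So the required number of re-measurements is the total error $n\eta_n$ times a logarithm (Corollary 2). A validation sample drawn without looking at the data needs a size of order at least $n\sqrt{\eta_n}$ (Theorem 3).

The logarithm comes from the form of (1.1). If a value is recorded at distance $u$ from the quantile and on the wrong side of it, its error is at least $u$. Re-measuring with intensity proportional to $1/u$ therefore makes a unit of error equally harmful at all distances. The relevant distances lie between $\sqrt{\eta_n}$ and $\min\{\sqrt{k\eta_n},1\}$, and the integral of $1/u$ over this range gives the logarithm. The least favourable errors are spread over all these distances, in such a way that every useful re-measurement carries the same Fisher information. This is why sequential designs gain nothing.

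Hansmann and Kohler (2017) found that a known error bound decides whether a non-unique quantile can be estimated consistently. With re-measurements it also affects the rate for a unique quantile. Given the bound, any $k\to\infty$ improves the term $\sqrt{\eta_n}$. Without it, a procedure that keeps the rate $1/\sqrt n$ for error-free data can improve this term if $k/\log n\to\infty$, but not if $k=O(\log n)$ (Theorems 4 and 5).

Combining cheap and exact measurements goes back to the two-phase sampling of Neyman (1938); see Rao, Kovar, and Mantel (1990) for quantiles and Pepe (1992) for validation samples. The method closest to ours is the controlled stratification of Cannamela, Garnier, and Iooss (2008), who stratify by the values of a cheap model in order to estimate a quantile. Strata in geometric progression were used for skewed populations by Gunning and Horgan (2004). Kohler, Krzyżak, Tent, and Walk (2018) obtained fast rates by importance sampling, using a uniform bound on the error of a surrogate, which (1.1) does not provide.

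More recently, Zrnic and Candès (2024) added a choice of the labelled observations to the prediction-powered inference of Angelopoulos et al. (2023). Their framework covers quantiles. Li, Zrnic, and Candès (2025) protected the sampling rule against misspecified error variances, and Kluger and Bates (2026) treated several waves of sampling. These papers derive limit distributions under a fixed joint law of the cheap and the exact measurements, and the optimal design depends on that law. Under (1.1) there is no such law. To our knowledge, neither the minimax rate nor an optimal design was known in this setting.

We write $I_A$ for the indicator of $A$, $|A|$ for the size of a finite set, $x^+=\max\{x,0\}$, and $\|Y\|_2=(\mathbf EY^2)^{1/2}$. The relation $a_n\sim b_n$ means $a_n/b_n\to1$. The index $n$ of $k_n$ and $\eta_n$ is often dropped.

Section 2 contains the estimates and the results, and Section 3 applies them to two examples. The theorems are proved in the supplementary materials at the end.

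## 2. Main results

A *$k$-procedure* observes $\bar X_1,\dots,\bar X_n$ and a randomization variable $\xi$ that is independent of $(X_i,\bar X_i)_{i\le n}$. It selects at most $k$ indices, one after another, and learns $X_i$ for each selected $i$. Every selection, and the final estimate $\hat q_n$, is a measurable function of what has been observed so far.

For $0<c<1<C$, let $\mathcal F(c,C)$ be the set of all distributions on $[0,1]$ with a density that takes values in $[c,C]$. The maximal risk of a procedure and the minimax risk are
$$\mathcal R_n(\hat q_n,\eta)=\sup\mathbf E(\hat q_n-q)^2,\qquad \mathcal R_n^*(k,\eta)=\inf_{k\text{-procedures}}\mathcal R_n(\hat q_n,\eta).$$
The supremum is over $F\in\mathcal F(c,C)$ and all $\bar X_1,\dots,\bar X_n$ that satisfy (1.1) with bound $\eta$.

Our estimates are defined as follows. Let $m=\lceil\alpha n\rceil$, and let $r_i$ be the rank of $\bar X_i$, with ties broken by the index. Split the indices into the two *sides* $\{i:r_i\le m\}$ and $\{i:r_i>m\}$. The *offset* of $i$ is $d_i=m-r_i$ on the first side and $d_i=r_i-m-1$ on the second. Given a nondecreasing function $g>0$ and $R\in(0,\infty]$, the *block estimate* is computed in three steps.

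1. On each side, form consecutive blocks, beginning at offset $0$. A block that starts at offset $d$ has $1+\lfloor g(d)\rfloor$ members, or fewer if the side is exhausted. No block is started at an offset $d\ge R$.
2. From each block $S$, independently, draw one index $i(S)$ uniformly at random and re-measure it.
3. Put $\tilde X_i=X_{i(S)}$ for $i\in S$, and $\tilde X_i=\bar X_i$ if $i$ is in no block. Return the $m$-th smallest of $\tilde X_1,\dots,\tilde X_n$.

### 2.1. Errors with a known bound

Put
$$\ell=\log\min\{k,1/\eta\},\qquad\omega=\ell^{1/4},\qquad\rho=\frac{\ell+5\sqrt\ell}{k},\qquad s=n\sqrt\eta,$$
and choose
$$g(d)=\min\left\{\frac{\sqrt\rho\,s}{\omega},\ \rho\Big((d-\omega s)^++\frac s\omega\Big)\right\},\qquad R=\frac{\omega s}{\sqrt\rho}. \tag{2.1}$$
Apart from the innermost and the outermost blocks, the block lengths grow geometrically. The design does not use $c$ or $C$.

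**Theorem 1.** *Let $k_n\to\infty$ and $0<\eta_n\to0$, and fix $C>0$. For large $n$ the block estimate defined by (2.1) is a $k_n$-procedure, and*
$$\mathbf E\big(F(\hat q_n)-\alpha\big)^2\le(1+o(1))\left(\frac{\alpha(1-\alpha)}n+C\,\frac{\eta_n\ell}{k_n}\right),$$
*uniformly over all cdfs. $F$ with Lipschitz constant $C$ and all errors satisfying (1.1).*

**Remark 1.** Suppose that, in addition, $|F(x)-\alpha|\ge c_1|x-q|^\gamma$ near $q$ for some $c_1,\gamma>0$, as in Theorem 4 of Hansmann and Kohler (2017). Then Theorem 1 and the monotonicity of $F$ give $|\hat q_n-q|=O_{\mathbf P}\big((n^{-1/2}+\sqrt{\eta_n\ell/k_n})^{1/\gamma}\big)$. Their theorem needs no Lipschitz condition. The next result shows that the Lipschitz constant does enter the risk in our problem.

**Theorem 2.** *Let $k_n\to\infty$ and $0<\eta_n\to0$. Then*
$$\mathcal R_n^*(k_n,\eta_n)\ge\frac{1-o(1)}{c^2}\left(\frac{\alpha(1-\alpha)}n+C\,\frac{\eta_n\ell}{k_n}\right).$$

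**Corollary 1.** *If $k_n\to\infty$ and $0<\eta_n\to0$, then*
$$\mathcal R_n^*(k_n,\eta_n)\sim\frac1{c^2}\left(\frac{\alpha(1-\alpha)}n+C\,\frac{\eta_n\log\min\{k_n,1/\eta_n\}}{k_n}\right),$$
*and the estimate of Theorem 1, truncated to $[0,1]$, is asymptotically minimax.*

**Proof.** For $F\in\mathcal F(c,C)$ the truncation does not change $F(\hat q_n)$, and $|F(x)-\alpha|\ge c|x-q|$ on $[0,1]$. Now combine Theorems 1 and 2. □

**Corollary 2.** *Let $\eta_n\to0$ and $n\eta_n\to\infty$, and put $k_n^*=n\eta_n\log\min\{n\eta_n,1/\eta_n\}$. If $k_n/k_n^*\to t\in[0,\infty]$, then*
$$n\,\mathcal R_n^*(k_n,\eta_n)\to\frac1{c^2}\Big(\alpha(1-\alpha)+\frac Ct\Big),$$
*where $C/0=\infty$ and $C/\infty=0$.*

**Proof.** Let $\ell^*=\log\min\{n\eta,1/\eta\}$. If $0<t<\infty$, then eventually $n\eta\le k\le2t\ell^*n\eta$. Hence $\ell\sim\ell^*$, and Corollary 1 applies. The other two cases follow because $\mathcal R_n^*$ is nonincreasing in $k$, together with Theorem 2 for $t=\infty$. □

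It is essential that the recorded data guide the selection.

**Theorem 3.** *Let $\eta_n\to0$, $n\eta_n\to\infty$ and $k_n\ge1$. There is a constant $c_0=c_0(c,C)>0$ such that, for large $n$, every $k_n$-procedure whose selected indices depend only on $\xi$ satisfies*
$$\mathcal R_n(\hat q_n,\eta_n)\ge c_0\min\{\eta_n,\sqrt{\eta_n}/k_n\}.$$

### 2.2. Errors without a known bound

The next estimate needs no information on the errors. Its accuracy is governed by their realized average $\bar\eta_n=\frac1n\sum_i|X_i-\bar X_i|$.

**Theorem 4.** *Let $k_n/\log n\to\infty$, and use the block estimate with $g(d)=3(d+1)(\log n)/k_n$ and $R=\infty$. For large $n$ this is a $k_n$-procedure, and*
$$|F(\hat q_n)-\alpha|=O_{\mathbf P}\left(\frac1{\sqrt n}+\sqrt{\frac{\bar\eta_n\log n}{k_n}}\right),$$
*uniformly over all cdfs. with a given Lipschitz constant $C$ and all errors.*

If $k_n$ and $1/\eta_n$ grow at least like powers of $n$, this is the rate of Theorem 1. For slowly growing $k_n$ it is worse, and the loss is unavoidable.

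**Theorem 5.** *Let $1\le k_n\le n^{1/3}$. Let $\hat q_n$ be $k_n$-procedures with $|\hat q_n-\alpha|=O_{\mathbf P}(n^{-1/2})$ for error-free data from the uniform distribution on $[0,1]$. Then there are numbers $\eta_n\to0$, distributions $F_n\in\mathcal F(c,C)$ with $\alpha$-quantiles $q_n$, and errors satisfying (1.1), such that*
$$t_n=\sqrt{\eta_n\min\{1,(\log n)/k_n\}}$$
*satisfies $\sqrt n\,t_n\to\infty$ and*
$$\liminf_{n\to\infty}\mathbf P\{|\hat q_n-q_n|\ge c_0t_n\}\ge\frac34 .$$
*Here $c_0>0$ depends only on $c$ and $C$.*

## 3. Application to two examples

### 3.1. Errors of average size $n^{-1/2}$

In the last simulated example of Hansmann and Kohler (2017), $X_1$ is uniform on $[0,1]$ and observations just below the quantile are moved upwards by $n^{-1/4}$. Then (1.1) holds with $\eta_n=n^{-1/2}$, and the rate (1.2) is $n^{-1/4}$.

For this error level $k_n^*=\frac12\sqrt n\log n$. With $k_n\sim tk_n^*$ re-measurements, the truncated estimate of Theorem 1 satisfies
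$$\limsup_{n\to\infty} n\,\mathbf E(\hat q_n-\alpha)^2\le\alpha(1-\alpha)+1/t .$$
This holds for their errors and for all other errors of the same average size. By Theorem 3, a simple random validation sample needs a size of order at least $n^{3/4}$ to guarantee a risk of order $1/n$ over $\mathcal F(c,C)$. These statements are asymptotic, and we have not studied the finite sample behaviour.

### 3.2. Surrogate models

Let $X_i=\phi(Z_i)$, where the inputs $Z_i$ are i.i.d., $\phi$ is costly to evaluate, and $X_1$ has a bounded density. Let $\bar X_i=\phi_n(Z_i)$ for a given cheap surrogate with $\mathbf E|\phi_n(Z_1)-\phi(Z_1)|\le\varepsilon_n$. Then $\bar\eta_n=O_{\mathbf P}(\varepsilon_n)$ by Markov's inequality. If $k_n/\log n\to\infty$, Theorem 4 shows that $k_n$ evaluations of $\phi$ yield
$$|F(\hat q_n)-\alpha|=O_{\mathbf P}\big(n^{-1/2}+\sqrt{\varepsilon_n(\log n)/k_n}\big).$$
This requires no smoothness of $\phi$, no uniform bound on $\phi_n-\phi$, and no knowledge of $\varepsilon_n$.

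## Supplementary Materials

### S1. Auxiliary results

The first lemma is a consequence of the usual Chernoff bound.

**Lemma 1.** *Let $Y_1,\dots,Y_K$ be independent real random variables and $w_1,\dots,w_K\in[0,w]$. Put $H(x)=\sum_iw_iI_{\{Y_i\le x\}}$ and $h(x)=\mathbf EH(x)$. For $\delta\in(0,1)$, the variable*
$$M=\sup_{x\in\mathbb R}\Big(|H(x)-H(0)-h(x)+h(0)|-\delta|h(x)-h(0)|\Big)$$
*satisfies $\|M\|_2\le c_\delta w$, where $c_\delta$ depends only on $\delta$.*

**Proof.** We may take $w=1$. Consider $x\ge0$. For each integer $j\ge0$ for which $A_j=\{x\ge0:j\le h(x)-h(0)<j+1\}$ is nonempty, let $H_j^+$ and $H_j^-$ be the supremum and the infimum of $H(x)-H(0)$ over $A_j$. Both have the form $\sum_iw_iI_{\{Y_i\in A\}}$ for a fixed interval $A$, and both have a mean in $[j,j+1]$. On $A_j$, the expression in the definition of $M$ is at most
$$\max\{H_j^+-(1+\delta)j,\ (1-\delta)(j+1)-H_j^-\}.$$

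A sum of independent $[0,1]$-valued variables with mean $\mu$ has moment generating function at most $\exp((e^\lambda-1)\mu)$, $\lambda\in\mathbb R$. Choose $\lambda=\lambda(\delta)\in(0,1)$ with $e^\lambda-1\le(1+\delta/2)\lambda$ and $1-e^{-\lambda}\ge(1-\delta/2)\lambda$. At this $\lambda$, each of the two terms in the maximum has moment generating function at most $e^{2-\lambda\delta j/2}$.

The same argument applies to $H(0)-H(x)$ for $x<0$. Hence $\mathbf Ee^{\lambda M}\le4e^2\sum_{j\ge0}e^{-\lambda\delta j/2}$. Since $M\ge0$, the assertion follows. □

Now let $F$ have Lipschitz constant $C$, and consider any block estimate. Apply the nondecreasing map $z\mapsto n(F(z)-\alpha)$ to $X_i,\bar X_i,\tilde X_i,\hat q_n$, and call the results $x_i,\bar x_i,\tilde x_i,\hat x$. The $x_i$ are independent and uniform on $[-n\alpha,n(1-\alpha)]$, and
$$\Delta:=\sum_i|x_i-\bar x_i|\le Cn^2\bar\eta_n .$$
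Let $N(x)$, $\bar N(x)$ and $\tilde N(x)$ count the $x_i$, $\bar x_i$ and $\tilde x_i$ that are at most $x$. Then
$$\tilde N(\hat x)\ge m,\qquad\tilde N(x)<m\quad\text{for }x<\hat x. \tag{S.1}$$

We work on $\mathcal J=[-n\alpha-1,n(1-\alpha)]$, in which all these points can be approached from the left. Fix $\delta\in(0,1/12]$ and put
$$M_1=\sup_{x\in\mathcal J}\big(|N(x)-N(0)-x|-\delta|x|\big),\qquad G=N(0)-m,$$
$$\Gamma_0=|G|+3M_1,\qquad\Gamma=\Gamma_0+3\sqrt\Delta .$$
Lemma 1 gives $\|M_1\|_2\le c_\delta+1$. Also $\mathbf EG^2\le n\alpha(1-\alpha)+1$, so that $\|\Gamma_0\|_2=O(\sqrt n)$.

**Lemma 2.** *The following statements hold for every $x\in\mathcal J$.*

*(a) Each of the sets $\{i:\bar x_i\le x<x_i\}$ and $\{i:x_i\le x<\bar x_i\}$ has at most $3\sqrt\Delta+2M_1+2\delta|x|$ elements.*

*(b) For all $i$, $d_i\le(1+3\delta)|\bar x_i|+\Gamma$.*

*(c) The set $W(x)=\{i:I_{\{x_i\le x\}}\ne I_{\{r_i\le m\}}\}$ has at most $3(\Gamma+2|x|)$ elements, and*
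$$d_i\le(1+3\delta)|x_i-\bar x_i|+\Gamma+2|x|\qquad(i\in W(x)).$$

**Proof.** (a) We may assume $h=\sqrt\Delta>0$. At most $h$ indices have $|x_i-\bar x_i|\ge h$. The other members of the two sets have $x_i\in(x,x+h]$ and $x_i\in(x-h,x]$, respectively. By the definition of $M_1$, each of these intervals, intersected with $\mathcal J$, contains at most $h+\delta(2|x|+h)+2M_1$ of the $x_i$.

(b) From (a) and the definition of $M_1$,
$$|\bar N(x)-m-x|\le\Gamma+3\delta|x|\qquad(x\in\mathcal J). \tag{S.2}$$
We have $r_i\le\bar N(\bar x_i)$, and $\bar N(x)<r_i$ for $x<\bar x_i$. Hence $|r_i-m-\bar x_i|\le\Gamma+3\delta|\bar x_i|$. Finally, $d_i\le|r_i-m|$.

(c) An index $i\in W(x)$ belongs to one of the sets in (a), or it satisfies $I_{\{\bar x_i\le x\}}\ne I_{\{r_i\le m\}}$. In the first case $|\bar x_i|\le|x|+|x_i-\bar x_i|$, and we apply (b). For the second case, note that $\bar x_i\le x$ if and only if $r_i\le\bar N(x)$. So there are $|\bar N(x)-m|$ such indices, each with $d_i\le|\bar N(x)-m|$. By (S.2), this number is at most $\Gamma+2|x|$. Each set in (a) also has at most $\Gamma+2|x|$ elements. □

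Write $\tilde N(x)=N(x)+\beta(x)+Z(x)$, where
$$\beta(x)=\sum_{i\text{ in no block}}\big(I_{\{\bar x_i\le x\}}-I_{\{x_i\le x\}}\big),\qquad Z(x)=\sum_{S}\Big(|S|\,I_{\{x_{i(S)}\le x\}}-\sum_{i\in S}I_{\{x_i\le x\}}\Big).$$
Let $\mathcal D$ be the $\sigma$-field generated by all $X_i$ and $\bar X_i$. Given $\mathcal D$, the summands of $Z(x)$ are independent and centred. Each block $S$ lies on one side, so its summand has variance $\nu(|S|-\nu)$ with $\nu=|S\cap W(x)|$. Since $|S|-1\le g(d_i)$ for all $i\in S$,
$$\mathbf E\{Z(x)\mid\mathcal D\}=0,\qquad\mathbf E\{Z(x)^2\mid\mathcal D\}\le\sum_{i\in W(x)}g(d_i). \tag{S.3}$$

### S2. Proof of Theorem 1

We have $\ell\to\infty$, $\rho\ell\to0$ and $\Delta\le Cs^2$. Put $\sigma^2=n+\rho s^2$. We take $n$ large. For fixed $\delta$, all remainder terms below are uniform in $F$ and in the errors.

*Step 1: the number of blocks.* Consider one side. For $d\le\omega s$ we have $g(d)=\rho s/\omega$, so at most $1+\omega^2/\rho$ blocks start at such offsets. Between two consecutive starting offsets larger than $\omega s$, the nonnegative increasing function
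$$\Phi(d)=\frac{\omega d}{\sqrt\rho\,s}+\frac{\log\big(1+\omega(d-\omega s)/s\big)}{\log(1+\rho)}$$
grows by at least one. Indeed, its first summand does so if the minimum in (2.1) equals its first term, and its second summand does so otherwise.

Every starting offset satisfies $d\le\min\{R,n\}$. Since $\rho\ge1/k$, we have $\omega\min\{R,n\}/s\le\omega^2e^{\ell/2}$. The number of blocks on both sides is therefore at most
$$4+\frac{4\omega^2}\rho+\frac{2\log(1+\omega^2e^{\ell/2})}{\log(1+\rho)}=\frac{\ell+4\sqrt\ell+O(\log\ell)}{\rho}\le k .$$

*Step 2: the variance at zero.* Since $3\sqrt\Delta\le\omega s$, Lemma 2(c) gives
$$(d_i-\omega s)^+\le(1+3\delta)|x_i-\bar x_i|+\Gamma_0\qquad(i\in W(0)),$$
and $|W(0)|\le3\Gamma$. By (S.3),
$$\mathbf EZ(0)^2\le(1+3\delta)C\rho s^2+3\rho\,\mathbf E\{\Gamma(\Gamma_0+s/\omega)\}.$$
By the Cauchy–Schwarz inequality, the last term is $O\big(\rho(\sqrt n+s)(\sqrt n+s/\omega)\big)$. This is $o(\sigma^2)$, because $\rho s\sqrt n\le\sqrt\rho\,\sigma^2$. As $G$ is $\mathcal D$-measurable, it is orthogonal to $Z(0)$. So $Y=G+Z(0)$ satisfies
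$$\mathbf EY^2\le n\alpha(1-\alpha)+(1+3\delta)C\rho s^2+o(\sigma^2). \tag{S.4}$$

*Step 3: the indices in no block.* Let $\epsilon=\sqrt\Delta/R\le\sqrt{C\rho}/\omega$. We claim that
$$|\beta(x)|\le(2\delta+24\epsilon)|x|+2M_1+12\epsilon\Gamma\qquad(x\in\mathcal J). \tag{S.5}$$
Lemma 2(a) gives $|\beta(x)|\le3\epsilon R+2M_1+2\delta|x|$. This proves (S.5) if $R<8|x|$ or $R<4\Gamma$.

Otherwise, let $i$ be in no block. Then $d_i\ge R$, and Lemma 2(b) yields $|\bar x_i|\ge(R-\Gamma)/2\ge3R/8$. If $i$ contributes to $\beta(x)$, then $|x_i-\bar x_i|\ge|\bar x_i-x|\ge R/4$. There are at most $4\Delta/R=4\epsilon\sqrt\Delta\le12\epsilon\Gamma$ such indices, which proves (S.5).

Note that $\|\epsilon\Gamma\|_2=O\big(\sqrt\rho(\sqrt n+s)/\omega\big)=o(\sigma)$.

*Step 4: the oscillation of $Z$.* Apply Lemma 1, given $\mathcal D$, to the variables $x_{i(S)}$ with the weights $|S|\le1+\sqrt\rho\,s/\omega=o(\sigma)$. The corresponding function $h$ satisfies $|h(x)-h(0)|\le|N(x)-N(0)|\le2|x|+M_1$. Hence
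$$|Z(x)-Z(0)|\le2\delta|x|+M_1+M_2\quad(x\in\mathcal J),\qquad\text{where }\|M_2\|_2=o(\sigma). \tag{S.6}$$

*Step 5: inversion.* Eventually $24\epsilon\le\delta$. Put $\Lambda=4M_1+M_2+12\epsilon\Gamma$, so that $\|\Lambda\|_2=o(\sigma)$. By (S.5), (S.6) and the definition of $M_1$,
$$|\tilde N(x)-m-x-Y|\le6\delta|x|+\Lambda\qquad(x\in\mathcal J).$$
Use this at $x=\hat x$ and for $x\uparrow\hat x$. With (S.1) we obtain $|\hat x+Y|\le6\delta|\hat x|+\Lambda$, and so
$$(1-6\delta)\|\hat x\|_2\le\|Y\|_2+o(\sigma).$$
Now $\hat x=n(F(\hat q_n)-\alpha)$ and $\rho s^2\sim n^2\eta\ell/k$. Since $\delta$ can be arbitrarily small, (S.4) completes the proof. □

### S3. Proof of Theorem 2

We use the van Trees inequality (Gill and Levit (1995)) in the following form. Suppose that the densities of the data have a common support and are continuously differentiable in $\theta\in[-T,T]$, with bounded score and with Fisher information at most $\mathcal I$. Then every estimate $\hat\theta$ satisfies
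$$\int_{-T}^T\mathbf E_\theta(\hat\theta-\theta)^2\,\frac1T\cos^2\Big(\frac{\pi\theta}{2T}\Big)\,d\theta\ge\frac1{\mathcal I+\pi^2/T^2}. \tag{S.7}$$

Put $v_1^2=\alpha(1-\alpha)/n$, $v_2^2=C\eta\ell/k$, $v^2=v_1^2+v_2^2$ and $\tau_j=v_j^2/v^2$. By passing to subsequences, we may assume that $v_1=O(v_2)$ or that $v_2=o(v_1)$. We treat the first case now and the second at the end.

*Step 1: a parametric family.* Fix $K>0$. Fix $\delta>0$ so small that $c'=(1+\delta)c<1<C'=(1-\delta)C$, and put $\eta'=(1-\delta)\eta$. Let
$$a=\sqrt\eta,\qquad b=\frac{a\,e^{\ell/2}}\ell,\qquad A=\{u:2a\le|u|\le b\},\qquad L=\int_A\frac{du}{|u|}=\ell-2\log(2\ell)\sim\ell .$$
From $e^\ell=\min\{k,1/\eta\}$ and $v_1=O(v_2)$ we get
$$b\le\frac1\ell,\qquad v=o(a),\qquad\frac{v_2b}\eta\le\sqrt{\frac C\ell},\qquad\frac b\eta=O(\sqrt n). \tag{S.8}$$

Define a density $f$ on $[-\alpha,1-\alpha]$ as follows. It equals $c'$ for $|u|<a$ and $C'$ for $a\le|u|\le b$. On each of the two remaining intervals it is constant, with the constants chosen so that $[-\alpha,0]$ has mass $\alpha$. Both constants tend to one.

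For $|\theta|\le Kv$ put
$$\bar f_\theta(u)=f(u)\big(1+\theta\tau_1\psi(u)\big),\qquad\psi(u)=\frac{I_{\{u\le0\}}-\alpha}{\alpha(1-\alpha)},$$
$$p_\theta(u)=\frac1{C'L}\Big(\frac{\eta'}{u^2}+\frac{\theta\tau_2}u\Big)I_A(u).$$
All remainder terms below are uniform in $\theta$ and $u$. Since $|\theta|\tau_2\le Kv_2$, (S.8) shows that $p_\theta=(1+o(1))p_0$. Moreover, $p_0=O(1/\ell)$ and $\int p_0=O(a/\ell)$.

Generate $n$ independent triples $(U_i,B_i,V_i)$. Here $U_i$ has density $\bar f_\theta$. Given $U_i$, the variable $B_i$ is Bernoulli with parameter $p_\theta(U_i)$. The variable $V_i$ is independent of both and uniform on $[a,2a]$. Set
$$\bar X_i=\alpha+U_i,\qquad X_i=\begin{cases}\bar X_i&\text{if }B_i=0,\\ \alpha-\operatorname{sign}(U_i)V_i&\text{if }B_i=1.\end{cases} \tag{S.9}$$

*Step 2: the distribution of $X_i$.* The density of $X_i-\alpha$ is $\bar f_\theta(1-p_\theta)$ plus a term that is supported on $a\le|u|\le2a$ and bounded by $\mathbf P\{B_i=1\}/a=O(1/\ell)$. It is therefore $(1+o(1))f$, and the cdf. $F_\theta$ of $X_i$ belongs to $\mathcal F(c,C)$ for large $n$.

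By the symmetry of $A$, we have $\int\operatorname{sign}(u)\,C'p_\theta(u)\,du=\theta\tau_2$. Hence
$$F_\theta(\alpha)=\alpha+\theta\tau_1+\int_A\operatorname{sign}(u)\bar f_\theta(u)p_\theta(u)\,du=\alpha+\theta+o(v).$$
The density of $F_\theta$ is $(1+o(1))c'$ within distance $a$ of $\alpha$, and $v=o(a)$. So the $\alpha$-quantile of $F_\theta$ is
$$q_\theta=\alpha-\theta/c'+o(v). \tag{S.10}$$

*Step 3: the errors.* We have $|X_i-\bar X_i|\le2b$ and
$$\mathbf E|X_i-\bar X_i|\le(1+o(1))\int_A(|u|+2a)\frac{\eta'}{Lu^2}\,du=(1+o(1))\eta'.$$
The variance of $\bar\eta_n$ is thus at most $2b\eta/n$. By Chebyshev's inequality and (S.8), the event $E=\{\bar\eta_n>\eta\}$ has probability $O(b/(n\eta))=o(1)$.

*Step 4: the information of a sequential design.* Take any $k$-procedure. We may assume that it never repeats an index. Condition on $\xi$ and $V_1,\dots,V_n$, whose law does not depend on $\theta$. The procedure then observes $U_1,\dots,U_n$, followed by $B_{i_1},B_{i_2},\dots$, where each $i_j$ is a function of the earlier observations. The likelihood is
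$$\prod_{i=1}^n\bar f_\theta(U_i)\prod_jp_\theta(U_{i_j})^{B_{i_j}}\big(1-p_\theta(U_{i_j})\big)^{1-B_{i_j}},$$
and it satisfies the conditions for (S.7).

The score of each factor has conditional mean zero given the earlier observations, so the informations add up. Each $U_i$ contributes $(1+o(1))\tau_1^2/(\alpha(1-\alpha))$. A re-measurement at $U_{i_j}=u$ contributes nothing if $u\notin A$. If $u\in A$, it contributes
$$\frac{(\partial_\theta p_\theta(u))^2}{p_\theta(u)(1-p_\theta(u))}=(1+o(1))\frac{\tau_2^2}{C'L\eta'},$$
whatever the value of $u$. The total information is therefore at most
$$(1+o(1))\Big(\frac{\tau_1^2}{v_1^2}+\frac{\tau_2^2}{(1-\delta)^2v_2^2}\Big)\le\frac{1+o(1)}{(1-\delta)^2v^2}.$$

Let $\hat\theta$ be the point of $[-Kv,Kv]$ nearest to $c'(\alpha-\hat q_n)$. Apply (S.7) with $T=Kv$, and average over $\xi$ and the $V_i$. Uniformly over the procedures, this gives
$$\sup_\theta\mathbf E_\theta(\hat\theta-\theta)^2\ge\frac{(1-o(1))\,v^2}{(1-\delta)^{-2}+\pi^2/K^2}. \tag{S.11}$$

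*Step 5: conclusion.* On the event $E$, replace every $\bar X_i$ by $X_i$. The $X_i$ are unchanged, and (1.1) now holds surely. Since $|\hat\theta-\theta|\le2Kv$, the left-hand side of (S.11) changes by $o(v^2)$. By (S.10),
$$|\hat\theta-\theta|\le c'|\hat q_n-q_\theta|+o(v).$$
Letting $n\to\infty$, and then $K\to\infty$ and $\delta\to0$, we obtain $\liminf c^2\mathcal R_n^*/v^2\ge1$.

If $v_2=o(v_1)$, use the same argument with $a=b=n^{-1/4}$, $p_\theta\equiv0$ and $\tau_1=1$, and with $v_1\sim v$ in place of $v$. Then $X_i=\bar X_i$, (S.10) holds, and the information is $(1+o(1))/v_1^2$. □

### S4. Proof of Theorem 3

Let $a=\sqrt\eta$, $\kappa=\min\{1-c,C-1\}/20$ and $T=\kappa\min\{a,\sqrt{a/k}\}$. Use the construction (S.9), now with $U_i$ uniform on $[-\alpha,1-\alpha]$ and with
$$p_\theta(u)=\Big(\kappa+\frac{\theta\operatorname{sign}(u)}{2a}\Big)I_{\{2a\le|u|\le3a\}},\qquad|\theta|\le T.$$
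On its support, $p_\theta$ takes values in $[\kappa/2,3\kappa/2]$. The density of $X_i$ differs from one by at most $3\kappa/2$, and it equals one within distance $a$ of $\alpha$. Also $F_\theta(\alpha)=\alpha+\theta$. Thus $F_\theta\in\mathcal F(c,C)$ and $q_\theta=\alpha-\theta$.

The errors are bounded by $5a$ and have mean at most $15\kappa\eta\le3\eta/4$. By Chebyshev's inequality, $\mathbf P\{\bar\eta_n>\eta\}=O(1/(n\sqrt\eta))=o(1)$.

Condition on $\xi$ and the $V_i$. The selected indices are then fixed, and the law of the $U_i$ does not depend on $\theta$. So the information is at most
$$k\int_{2a\le|u|\le3a}\frac{du}{4a^2\,p_\theta(u)(1-p_\theta(u))}\le\frac{2k}{\kappa a}\le\frac{2\kappa}{T^2}.$$
By (S.7), the point of $[-T,T]$ nearest to $\alpha-\hat q_n$ has maximal mean squared error at least $T^2/(2\kappa+\pi^2)$. Enforcing (1.1) as in Step 5 of Section S3 changes this by $o(T^2)$. Since $T^2=\kappa^2\min\{\eta,\sqrt\eta/k\}$, the assertion follows. □

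### S5. Proof of Theorem 4

Now put $\rho=3(\log n)/k$, which tends to zero. Consecutive starting offsets $d<d'$ satisfy $d'+1\ge(1+\rho)(d+1)$. So the number of blocks is at most
$$2+\frac{2\log n}{\log(1+\rho)}\le2+\frac{2k}3+2\log n,$$
which is at most $k$ for large $n$. Every index is in a block, so $\beta\equiv0$.

Take $\delta=1/12$ and $K\ge1$, and put $t=K(\sqrt n+\sqrt{\rho\Delta})$. This variable is $\mathcal D$-measurable. Suppose that $\Gamma_0\le t/4$, and let $x\in\{-t,t\}\cap\mathcal J$. Then $|N(x)-m-x|\le t/3$. By (S.3) and Lemma 2(c),
$$\mathbf E\{Z(x)^2\mid\mathcal D\}\le\rho\big(2\Delta+3(\Gamma+2t)(\Gamma+2t+1)\big)\le c_2\rho(\Delta+t^2),$$
with an absolute constant $c_2$.

If $|\hat x|>t$, then (S.1) forces $|Z(x)|\ge2t/3$ for one of these $x$. Chebyshev's inequality, applied conditionally on $\mathcal D$, yields
$$\mathbf P\{|\hat x|>t\}\le\mathbf P\{\Gamma_0>K\sqrt n/4\}+\tfrac92c_2(K^{-2}+\rho)=O(K^{-2}+\rho).$$
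Since $t/n\le K\big(n^{-1/2}+\sqrt{3C\bar\eta_n(\log n)/k}\big)$, the proof is complete. □

### S6. Proof of Theorem 5

We use the standard device of changing the data in a region that the procedure rarely inspects.

Let $J=\lfloor(\log_2n)/16\rfloor$ and $h_j=2^jn^{-1/8}$ for $0\le j<J$. The intervals $A_j=(\alpha+h_j,\alpha+2h_j]$ are disjoint, and $2h_j\le n^{-1/16}$.

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. In a first run, apply the procedure to $X_i=\bar X_i=U_i$, and let $Q$ be the set of selected indices. There is a nonrandom $j$ with
$$\mathbf E\,|\{i\in Q:U_i\in A_j\}|\le k/J .$$
Put $h=h_j$, $\kappa=\min\{1/4,1-c,C-1\}$, $p=\kappa\min\{1,J/k\}$ and $\eta_n=4ph^2$. Then $\eta_n\to0$. For large $n$ we have $ph\ge\kappa n^{-11/24}$, so $\sqrt n\,ph\to\infty$.

Let $B_1,\dots,B_n$ be independent Bernoulli variables with parameter $p$, independent of $\xi$ and the $U_i$. In a second run, with the same $\xi$, apply the procedure to
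$$\bar X_i=U_i,\qquad X_i=U_i-2hB_iI_{\{U_i\in A_j\}}.$$
The $X_i$ are i.i.d. Their density is $1+p$ on $(\alpha-h,\alpha]$, $1-p$ on $A_j$, and one elsewhere on $[0,1]$. Their distribution $F_n$ belongs to $\mathcal F(c,C)$, and its $\alpha$-quantile is $q_n=\alpha-ph/(1+p)$.

The two runs return the same estimate unless $B_i=1$ for some $i\in Q$ with $U_i\in A_j$. Since the $B_i$ are independent of the first run, this event has probability at most $pk/J\le1/4$.

The total error in the second run is $2h$ times a binomial variable with mean $nph\to\infty$. It exceeds $n\eta_n$ with probability $o(1)$. On that event we replace all $\bar X_i$ by $X_i$, so that (1.1) holds.

By assumption, the first run satisfies $|\hat q_n-\alpha|\le ph/4$ with probability tending to one. Hence, with probability at least $3/4-o(1)$, the second run satisfies
$$|\hat q_n-q_n|\ge\frac{ph}{1+p}-\frac{ph}4\ge\frac{ph}2=\frac{\sqrt{p\,\eta_n}}4 .$$
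For large $n$, the ratio $p/\min\{1,(\log n)/k\}$ lies in $[\kappa/12,1]$. Therefore $t_n\ge2ph$, so that $\sqrt n\,t_n\to\infty$, and the assertion holds with $c_0=\sqrt{\kappa/12}\,/4$. □
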